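# Uniform error estimates for the logarithmic barrier method and Hölder continuity of the optimal feedback in constrained stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic linear quadratic problems with non-negative controls, in any dimension, when the control enters a possibly degenerate diffusion. The cost is convex, and uniformly convex in the control. The coefficients are bounded functions of time and of the current value of the Brownian motion, 1/2-Hölder in the former and with bounded derivatives in the latter. We prove that the optimal control is given by a feedback which is locally Hölder continuous in the state, with every exponent below 1/2, and that the closed-loop equation has a unique solution. The feedback of the logarithmic barrier problem with parameter $\varepsilon$ converges to it locally uniformly, at the rate $\varepsilon^\gamma$ for every $\gamma<1/4$. An example with constant coefficients shows that neither 1/2 nor 1/4 can be exceeded.

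**Key-words:** Stochastic control, control constraints, logarithmic barrier, optimal feedback, degenerate diffusion, Malliavin calculus.

## 1 Introduction

In applications, the solution of a stochastic linear quadratic (LQ) problem is needed as a feedback law. Without constraints the Riccati equation provides one. With sign constraints, such as the prohibition of short sales, a typical problem reads

$$\begin{array}{l}\text{Minimize } \ \mathbb E\left(\int_0^T[u^\top Ru+y^\top Cy]\,\mathrm dt+y(T)^\top My(T)\right)\\[2pt] \text{s.t. }\ \mathrm dy=[A_0y+B_0u]\,\mathrm dt+\sum_{i=1}^d[A_iy+B_iu]\,\mathrm dW^i,\qquad u\ge0.\end{array}$$

Bonnans and Silva [2] penalized the constraint with a logarithmic barrier of weight $\varepsilon$ and obtained an $O(\sqrt\varepsilon)$ error for the control in $L^2([0,T]\times\Omega)$. For deterministic problems this rate also holds uniformly (see [1], and [14] for earlier work). A mean square estimate, however, says nothing about the action taken at a given time and state.

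When the control enters the diffusion, this action depends on the Hessian of the value function. For uniformly elliptic problems the Hessian is Hölder continuous, by the Evans–Krylov theorem [5, 9]. Li and Yu [10] proved its continuity without ellipticity, for unconstrained convex problems with smooth costs. With both constraints and degeneracy it can be discontinuous. In that setting, the continuous feedbacks that we know of concern a scalar state: see Hu and Zhou [8] for cones, and Miao and Bai [12] for intervals.

In this work we treat arbitrary dimensions, with no nondegeneracy or strict complementarity assumption. We require more of the coefficients than [2] does: they must be regular functions of $(t,W(t))$, in the sense of (H1) below. We show that the optimal feedback is locally Hölder continuous with every exponent below $1/2$, and that the barrier feedback converges locally uniformly with every order below $1/4$. Both thresholds are optimal, even for constant coefficients. In particular, the optimal feedback need not be Lipschitz and the deterministic rate $\sqrt\varepsilon$ fails. We do not decide whether the endpoint estimates hold.

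The proof rests on an estimate, uniform in $\varepsilon$, for the oscillation of the control on short time intervals. The Hessian along the optimal trajectory is almost a bounded submartingale, so it varies substantially on only a bounded number of time scales. On every other scale the oscillation decays almost at the Brownian rate.

The submartingale property is the probabilistic form of the subsolution property used in [5, 9]. The iteration is of Campanato type [6], and the counting of bad scales is in the spirit of [3]. The identification of the adjoint process by Malliavin calculus is classical [4]. Its continuity was studied in [11, 16] for decoupled equations, whereas here the diffusion itself depends on that process.

The article is organized as follows. Section 2 states the two problems and linearizes the optimality system. Section 3 contains the oscillation estimate, the main result (Theorem 7) and the example (Theorem 8).

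## 2 Problem Statement and Optimality Conditions

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$, and let $\mathbb E_s:=\mathbb E(\cdot\,|\mathcal F_s)$. The Euclidean norm of vectors and matrices is $|\cdot|$. For a random variable $F$ and a process $v$ on $[t,T]$, set

$$\|F\|^2:=\mathbb E|F|^2,\qquad \mathrm{sd}(F):=\|F-\mathbb EF\|,\qquad \mathrm{sd}_s(F)^2:=\mathbb E_s|F-\mathbb E_sF|^2,$$

$$\|v\|_2^2:=\mathbb E\int_t^T|v_s|^2\mathrm ds,\qquad \|v\|_{2,\infty}^2:=\mathbb E\sup_{s}|v_s|^2 .$$

We denote by $\mathcal U$ the space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|_2<\infty$, and by $\mathcal U^+$ its non-negative cone.

The Malliavin derivative is $\mathcal D_\theta=(\mathcal D^1_\theta,\dots,\mathcal D^d_\theta)$. For real $F\in\mathbb D^{1,2}$, the Clark–Ocone formula [13] and the logarithmic Sobolev inequality [7] give

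$$\mathrm{sd}(\mathbb E_sF)^2\le\mathbb E\int_0^s|\mathcal D_\theta F|^2\mathrm d\theta,\qquad \mathbb E\Big[F^2\log\frac{F^2}{\mathbb EF^2}\Big]\le2\,\mathbb E\int_0^T|\mathcal D_\theta F|^2\mathrm d\theta. \tag{1}$$

An initial condition consists of $t\in[0,T]$ and $x=(w,y)\in\mathbb R^d\times\mathbb R^n$. Put $w_s:=w+W_s-W_t$ and $x_s:=(w_s,y_s)$, where

$$\mathrm dy_s=f(s,x_s,u_s)\,\mathrm ds+\sum_{i=1}^d\sigma^i(s,x_s,u_s)\,\mathrm dW^i_s,\qquad y_t=y. \tag{2}$$

Here $f:=A_0y+B_0u+D_0$, and $\sigma$ is the matrix with columns $\sigma^i:=A_iy+B_iu+D_i$. The running and final costs are

$$\ell:=\tfrac12(y,u)^\top Q\,(y,u)+c\cdot(y,u),\qquad \tfrac12y^\top M(w)y.$$

We assume:

**(H1)** $A_i,B_i,D_i,Q,c$ are bounded functions of $(s,w)$. They are $1/2$-Hölder in $s$, uniformly in $w$, and $C^1$ in $w$ with bounded derivatives. The function $M$ is $C^2$, and bounded together with its first two derivatives.

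**(H2)** $Q$ and $M$ are symmetric, $M\ge0$, and $(y,u)^\top Q\,(y,u)\ge\alpha|u|^2$ for some $\alpha>0$.

Constants $C$ depend only on $T$, $\alpha$, the dimensions and the bounds in (H1). They never depend on $\varepsilon$. We write $\rho(y):=1+|y|$ and $\rho_s:=\rho(y_s)$.

### 2.1 The initial problem

The constrained problem is

$$\text{Min } J_0(u):=\mathbb E\Big(\int_t^T\ell(s,x_s,u_s)\,\mathrm ds+\tfrac12y_T^\top M(w_T)y_T\Big)\quad\text{subject to }u\in\mathcal U^+. \tag*{$(\mathcal{CP})_0$}$$

Its Hamiltonian is $H:=\ell+p\cdot f+\sum_iq^i\cdot\sigma^i$, and the adjoint state of a control $u$ solves

$$\mathrm dp_s=-H_y\,\mathrm ds+q_s\,\mathrm dW_s,\qquad p_T=M(w_T)y_T. \tag{3}$$

The gradient $\nabla J_0(u)=H_u$ is affine in $u$. Its linear part $\mathcal A$ is self-adjoint, with $\alpha I\le\mathcal A\le CI$. Fix $\vartheta>0$ such that $0\le I-\vartheta\mathcal A\le(1-\vartheta\alpha)I$ for all initial conditions.

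### 2.2 The penalized problem

For $\varepsilon\in(0,1]$ consider

$$\text{Min } J_0(u)-\varepsilon\,\mathbb E\int_t^T\sum_{j=1}^m\log u^j_s\,\mathrm ds\quad\text{subject to }u\in\mathcal U^+. \tag*{$(\mathcal{CP})_\varepsilon$}$$

Let $\pi_\kappa(v):=\frac12(v+\sqrt{v^2+4\kappa})$ act componentwise. This map is 1-Lipschitz in $v$ and in $\sqrt\kappa$. Hence, for $\varepsilon\in[0,1]$, the right-hand side of

$$u=\pi_{\vartheta\varepsilon}\big(u-\vartheta\nabla J_0(u)\big) \tag{4}$$

is a contraction of $\mathcal U$. For $\varepsilon=0$, (4) is the optimality condition of $(\mathcal{CP})_0$. For $\varepsilon>0$ it says that $u>0$ and $H_u=\varepsilon/u$. By convexity, the fixed point is in both cases the unique solution of $(\mathcal{CP})_\varepsilon$.

Take two solutions with the same initial time. The contraction property and the usual estimates for (2) and (3) give

$$\|u-u'\|_2+\|q-q'\|_2+\|y-y'\|_{2,\infty}+\|p-p'\|_{2,\infty}\le C\big(|y_t-y'_t|+\rho_t|w-w'|+|\sqrt\varepsilon-\sqrt{\varepsilon'}|\big). \tag{5}$$

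The dependence on $\varepsilon$ is that of [2]. The same four norms of a single solution are at most $C\rho_t$.

Let $V_\varepsilon(t,x)$ be the value function, and let $U(t,x):=p_t$. The function $V_\varepsilon$ is convex in $y$, and the cost of the frozen optimal control touches it from above. Hence $U=\nabla_yV_\varepsilon$. By uniqueness, a solution restricted to $[s,T]$ and conditioned on $\mathcal F_s$ is the solution starting from $(s,x_s)$. Thus $p_s=U(s,x_s)$.

Now let $\varepsilon>0$, $s\in[t,T]$, $a\in\mathbb R^d$ and $b\in L^2(\mathcal F_s;\mathbb R^n)$. The *linearized system from $s$ in the direction $(a,b)$* is the following system on $[s,T]$:

$$\begin{aligned}
&\mathrm d\dot y=(A_0\dot y+B_0\dot u+f_wa)\,\mathrm dr+\textstyle\sum_i(A_i\dot y+B_i\dot u+\sigma^i_wa)\,\mathrm dW^i,\\
&\mathrm d\dot p=-\big(Q_{yy}\dot y+Q_{yu}\dot u+A_0^\top\dot p+\textstyle\sum_iA_i^\top\dot q^i+H_{yw}a\big)\mathrm dr+\dot q\,\mathrm dW,\\
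&Q_{uy}\dot y+Q_{uu}\dot u+B_0^\top\dot p+\textstyle\sum_iB_i^\top\dot q^i+H_{uw}a=-\varepsilon\dot u/u^2,\\
&\dot y_s=b,\qquad \dot p_T=M\dot y_T+(M_wa)y_T .
\end{aligned} \tag{6}$$

**Lemma 1.** *Let $\varepsilon\in(0,1]$.*

*(i) $U(t,\cdot)$ is $C^1$, $|U|+|U_w|\le C\rho$, and $P:=U_y$ is symmetric with $0\le P\le CI$. System (6) has a unique solution. It satisfies $\dot p_r=U_w(r,x_r)a+P(r,x_r)\dot y_r$ and*

$$\mathbb E_s\Big[\sup_r\big(|\dot y_r|^2+|\dot p_r|^2\big)+\int_s^T\big(|\dot u|^2+|\dot q|^2\big)\mathrm dr\Big]\le C(\rho_s|a|+|b|)^2. \tag{7}$$

*(ii) The solution $(y,u,p,q)$ is Malliavin differentiable. For a.a. $\theta$, its derivative $\mathcal D_\theta^i$ solves (6) from $\theta$ in the direction $(e_i,\sigma_\theta^i)$, where $e_i$ is the $i$th basis vector.*

*(iii) For every $(t,x)$, the algebraic system*

$$\varsigma=\sigma(t,x,u),\qquad q=U_w(t,x)+P(t,x)\varsigma,\qquad H_u(t,x,u,U(t,x),q)=\varepsilon/u,\qquad u>0, \tag{8}$$

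*has a unique solution $(u,\varsigma,q)$, denoted by $\mathbf z_\varepsilon(t,x)=(\mathbf u_\varepsilon,\boldsymbol\sigma_\varepsilon,\mathbf q_\varepsilon)(t,x)$. We have $|\mathbf z_\varepsilon|\le C\rho$, and $(u_s,\sigma_s,q_s)=\mathbf z_\varepsilon(s,x_s)$ almost everywhere.*

*Proof.* (i) Take difference quotients of (4) with respect to $x$. They are fixed points of affine contractions with ratio $1-\vartheta\alpha$. The difference quotients of $\pi_{\vartheta\varepsilon}$ lie in $[0,1]$, and by (5) they converge in measure to $\pi'_{\vartheta\varepsilon}=u^2/(u^2+\vartheta\varepsilon)$. By dominated convergence the contractions converge pointwise on $\mathcal U$, so their fixed points converge.

The limiting equation is (6). The same argument shows that the derivative is continuous in $x$, and the contraction property gives existence and uniqueness for (6) with random $b$. The bounds on $U$ follow from (5), and $P$ is the Hessian of a convex function. Conditioning, uniqueness and linearity in $(a,b)$ give (7) and the formula for $\dot p_r$.

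(ii) Equations (2) and (3) are linear, and their coefficients are bounded with bounded Malliavin derivatives. Picard iteration therefore shows that the state and adjoint state of a Malliavin differentiable control are differentiable, and solve the differentiated equations (compare [4]). In particular, on $[\theta,T]$ the process $\mathcal D^i_\theta\nabla J_0(u)$ equals $\mathcal A\mathcal D_\theta^iu$ up to a term of norm at most $C(\|\sigma_\theta\|+\rho_t+\|u\|_2)$.

The iterates $u^k$ of (4), started at zero, are bounded in $\mathcal U$. Hence

$$\|\mathcal D^i_\theta u^{k+1}\|_2\le(1-\vartheta\alpha)\|\mathcal D^i_\theta u^k\|_2+C(\|\sigma^k_\theta\|+\rho_t).$$

Taking the $L^2$ norm in $\theta$ shows that they are bounded in $\mathbb D^{1,2}$. Their limit is thus differentiable [13, Lemma 1.2.3]. Differentiating (2)–(4) gives (6).

(iii) Differentiating (3), written forward in time, gives $\mathcal D^i_\theta p_\theta=q_\theta^i$. By (i) and (ii), the solution satisfies (8) almost everywhere. After eliminating $\varsigma$ and $q$, (8) reads

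$$Ku+g=\varepsilon/u,\qquad K:=Q_{uu}+\textstyle\sum_iB_i^\top PB_i\ge\alpha I,\qquad |g|\le C\rho.$$

The finite-dimensional version of (4) gives existence, uniqueness and the bound. $\square$

Algebraic systems like (8) are familiar for coupled forward-backward equations; see [15].

## 3 Main Result

Dividing $y,u,p,q,D_i,c$ by $R\ge1$, and $\varepsilon$ by $R^2$, preserves the problem and the bounds in (H1)–(H2). We may therefore work with $|y|\le1$.

In Lemmas 2–5 we fix such an initial state and $\varepsilon\in(0,1]$. We also shift time so that the problem is posed on $[0,T_0]$, where $T_0:=T-t$. For every $s$ in this interval, set

$$z_s=(u_s,\sigma_s,q_s):=\mathbf z_\varepsilon(s,x_s),\qquad P_s:=P(s,x_s),\qquad G_s(\varsigma):=U_w(s,x_s)+P_s\varsigma .$$

Then $z_0$ is deterministic, and

$$G_s(\varsigma)=q_s-P_s(\sigma_s-\varsigma)\qquad\text{for all }\varsigma\in\mathbb R^{n\times d}. \tag{9}$$

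Since $|z_s|+|p_s|\le C\rho_s$, we have $\mathbb E_s\sup_{r\ge s}\rho_r^k\le C_k\rho_s^k$ for every $k\ge1$. Moreover, $y$ and $p$ are $1/2$-Hölder in time with values in every $L^k(\Omega)$, with uniform constants.

**Lemma 2.** *Let $s\le r$, and consider (6) from $s$ in the direction $(a,b)$. Put $\Gamma_\tau:=U_w(\tau,x_\tau)a+P_\tau b$ and $\delta:=\sqrt{r-s}\,(\rho_s|a|+|b|)$. Then*

$$\mathbb E_s\int_s^r\big(|\dot u|^2+|\dot q|^2\big)\mathrm d\tau\le C\big(\mathrm{sd}_s(\Gamma_r)+\delta\big)^2, \tag{10}$$

$$|\Gamma_s-\mathbb E_s\Gamma_r|\le C\big(\mathbb E_s|P_r-P_s|^2\big)^{1/2}\,\mathrm{sd}_s(\Gamma_r)+C\delta. \tag{11}$$

*Furthermore,*

$$\|P_r-P_s\|^2\le\|P_r\|^2-\|P_s\|^2+C\sqrt{r-s}. \tag{12}$$

*Proof.* In this proof $O(\cdot)$ refers to the norm $(\mathbb E_s|\cdot|^2)^{1/2}$. Define

$$N:=\sum_i\int_s^rB_i\dot u\,\mathrm dW^i,\qquad N':=\int_s^r\dot q\,\mathrm dW,\qquad v^2:=\mathbb E_s\int_s^r|\dot u|^2\mathrm d\tau.$$

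The terms of (6) containing $a$ are bounded by $C\rho_\tau|a|$. By (7) and the Cauchy–Schwarz inequality,

$$\dot y_r=b+N+O(\delta),\qquad \dot p_r=\Gamma_s+N'+O(\delta).$$

Lemma 1(i) then gives

$$\Gamma_s+N'=\Gamma_r+P_rN+O(\delta). \tag{13}$$

Multiply the third equation of (6) by $\dot u$ and integrate. The barrier term has a favorable sign, so $\alpha v^2\le-\mathbb E_s[N\cdot N']+C\delta v$. Using (13), $\mathbb E_sN=0$ and $P_r\ge0$, we get

$$\alpha v^2\le-\mathbb E_s[N\cdot\Gamma_r]+C\delta v. \tag{14}$$

Since $N=O(v)$, it follows that $v\le C(\mathrm{sd}_s(\Gamma_r)+\delta)$. Subtracting from (13) its conditional mean gives the same bound for $N'$, which proves (10). The conditional mean of (13) is

$$\Gamma_s=\mathbb E_s\Gamma_r+\mathbb E_s[(P_r-P_s)N]+O(\delta),$$

and (11) follows.

Finally, let $a=0$ and let $b$ be a deterministic unit vector. By (7) and (14), $\mathbb E_s[N\cdot P_rb]\le C\delta$. Multiplying (13) by $b$ and taking $\mathbb E_s$, we obtain

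$$P_s\le\mathbb E_sP_r+C\sqrt{r-s}\,I.$$

As $0\le P_s\le CI$, this implies $\mathbb E\,\mathrm{tr}\big(P_s(P_r-P_s)\big)\ge-C\sqrt{r-s}$, which is (12). $\square$

The quantity to be estimated is

$$\Lambda(h):=\sup_{0\le s\le h}\|z_s-z_0\|+\sqrt h,\qquad 0<h\le T_0 .$$

The next lemma plays the role of a maximum principle.

**Lemma 3.** *For all $s,r\in[0,T_0]$ and every deterministic $\varsigma$,*

$$\|z_r-z_s\|\le C\|G_r(\varsigma)-G_s(\varsigma)\|+C\big\||P_r-P_s|\,|\sigma_r-\varsigma|\big\|+C\sqrt{|r-s|}. \tag{15}$$

*Moreover,*

$$\Lambda(h)\le C\big(\mathrm{sd}(z_h)+\sqrt h\big). \tag{16}$$

*Proof.* Write $\Delta$ for the value at $r$ minus the value at $s$, and $\mathcal R$ for any term with $\|\mathcal R\|\le C\sqrt{|r-s|}$. Freezing the coefficients at $(s,w_s)$, we have

$$\Delta H_u=Q_{uu}\Delta u+\textstyle\sum_iB_i^\top\Delta q^i+\mathcal R,\qquad \Delta\sigma^i=B_i\Delta u+\mathcal R,$$

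$$\Delta q=G_r(\sigma_r)-G_s(\sigma_r)+P_s\Delta\sigma .$$

Since $H_u=\varepsilon/u$, we have $\Delta H_u\cdot\Delta u\le0$. Together with $Q_{uu}\ge\alpha I$ and $P_s\ge0$, this yields

$$|\Delta z|\le C|G_r(\sigma_r)-G_s(\sigma_r)|+|\mathcal R|,$$

and (15) follows.

Now take $\varsigma=\mathbb E\sigma_h$. By (9), $\|G_h(\varsigma)-\mathbb Eq_h\|\le C\,\mathrm{sd}(z_h)$. Estimate (11) in the directions $(e_i,\varsigma^i)$ then gives

$$\|G_s(\varsigma)-\mathbb Eq_h\|\le C\big(\mathrm{sd}(z_h)+\sqrt h\big)\qquad\text{for all }s\le h.$$

By (15), $\|z_h-z_s\|$ obeys the same bound for all $s\le h$. This proves (16). $\square$

We write $\bar z^{\,k}=(\bar u^k,\bar\sigma^k,\bar q^k):=\frac2k\int_{k/2}^kz_r\,\mathrm dr$. These averages depend weakly on the early noise, and the oscillation of $z$ cannot concentrate on small events.

**Lemma 4.** *Let $0<k\le h\le T_0$.*

*(i) For $s\le k$, we have $\mathrm{sd}(\mathbb E_s\bar z^{\,k})\le C\sqrt{s/k}\,\Lambda(h)$.*

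*(ii) Fix $L>0$. For each $\mu>0$ there is $\eta=\eta(\mu,L)>0$ with the following property. If $\chi$ is a measurable process with $0\le\chi_r\le L$ and $\|\chi_r\|^2\le\eta$, and $z^*$ is deterministic with $|z^*-z_0|\le\Lambda(h)$, then*

$$\frac2k\int_{k/2}^k\mathbb E\big[\chi_r^2|z_r-z^*|^2\big]\mathrm dr\le C\mu\,\Lambda(h)^2 .$$

*Proof.* By (9), $\|G_h(\sigma_\theta)-q_0\|\le C\Lambda(h)$ for $\theta\le h$. Apply (10) on $[\theta,h]$ in the directions $(e_i,\sigma^i_\theta)$. Lemma 1(ii), together with (7) for the component $\sigma$, gives

$$\mathbb E\int_\theta^h|\mathcal D_\theta z_r|^2\mathrm dr\le C\Lambda(h)^2\qquad\text{for a.a. }\theta\le h. \tag{17}$$

Hence $\mathbb E|\mathcal D_\theta\bar z^{\,k}|^2\le C\Lambda(h)^2/k$, and (i) follows from the first inequality in (1).

For (ii), choose $\eta$ so small that the bounds on $\chi_r$ imply $\mathbb E\exp(\chi_r^2/\mu)\le2$. We use the entropy inequality

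$$\mathbb E[F^2Z]\le\mathbb E\big[F^2\log(F^2/\mathbb EF^2)\big]+\mathbb EF^2\,\log\mathbb Ee^Z$$

with $Z=\chi_r^2/\mu$ and with $F$ a component of $z_r-z^*$. The second inequality in (1) gives, for a.a. $r$,

$$\mathbb E\big[\chi_r^2|z_r-z^*|^2\big]\le\mu\Big(2\,\mathbb E\int_0^r|\mathcal D_\theta z_r|^2\mathrm d\theta+4\Lambda(h)^2\Big).$$

Integrate in $r$, and use (17) integrated over $\theta\in[0,k]$. $\square$

**Lemma 5.** *There is a constant $C_*$ with the following property. For each $\mu\in(0,\frac12]$ there is $\eta>0$, depending only on $\mu$ and the data, such that if*

$$\|P_r-P_s\|^2\le\eta\qquad\text{for all }s,r\in[\mu^2h,h], \tag{18}$$

*then $\Lambda(\mu h)\le C_*\big(\sqrt\mu\,\Lambda(h)+\sqrt h\big)$.*

*Proof.* Take $\eta$ from Lemma 4(ii), with $L$ a bound for $2|P|$. Put

$$S:=\sqrt\mu\,\Lambda(h)+\sqrt h,\qquad z^*=(u^*,\sigma^*,q^*):=\mathbb E\bar z^{\,h}.$$

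The constants below do not depend on $\mu$. Let $s\in[\mu^2h,\mu h]$.

For $r\in[h/2,h]$ set $\chi_r:=(\mathbb E_s|P_r-P_s|^2)^{1/2}$. By (9), $|G_r(\sigma^*)-q^*|\le C|z_r-z^*|$ and

$$G_r(\sigma^*)=q_r-P_s(\sigma_r-\sigma^*)-(P_r-P_s)(\sigma_r-\sigma^*).$$

Estimate (11) and the Cauchy–Schwarz inequality therefore give

$$\big|G_s(\sigma^*)-\mathbb E_sq_r+P_s(\mathbb E_s\sigma_r-\sigma^*)\big|\le C\chi_r\big(\mathbb E_s|z_r-z^*|^2\big)^{1/2}+C\rho_s\sqrt h .$$

Since $\chi_r$ is $\mathcal F_s$-measurable, the first term on the right has second moment at most $C\,\mathbb E[\chi_r^2|z_r-z^*|^2]$. Averaging in $r$ and using Lemma 4(ii), we obtain

$$\big\|G_s(\sigma^*)-\mathbb E_s\bar q^h+P_s(\mathbb E_s\bar\sigma^h-\sigma^*)\big\|\le CS.$$

By Lemma 4(i), $\|\mathbb E_s\bar z^{\,h}-z^*\|\le CS$. Thus

$$\|G_s(\sigma^*)-q^*\|\le CS\qquad\text{for all }s\in[\mu^2h,\mu h]. \tag{19}$$

Next apply (15) with $\varsigma=\sigma^*$, and average over $r\in[\mu h/2,\mu h]$. The first term is bounded by (19). The second is bounded by Lemma 4(ii), with $k=\mu h$ and $\chi_r=|P_r-P_s|$. Hence

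$$\|\bar z^{\,\mu h}-z_s\|\le CS\qquad\text{for all }s\in[\mu^2h,\mu h]. \tag{20}$$

Take $s=\mu^2h$. As $z_s$ is $\mathcal F_s$-measurable, (20) implies $\|\bar z^{\,\mu h}-\mathbb E_s\bar z^{\,\mu h}\|\le CS$. Lemma 4(i) gives $\mathrm{sd}(\mathbb E_s\bar z^{\,\mu h})\le CS$. Therefore $\mathrm{sd}(\bar z^{\,\mu h})\le CS$.

Now (20) with $s=\mu h$ yields $\mathrm{sd}(z_{\mu h})\le CS$, and (16) concludes the proof. $\square$

**Proposition 6.** *For each $\beta\in(0,\frac12)$ there is $C_\beta$ such that, for all $\varepsilon\in(0,1]$ and all initial conditions $(t,x)$,*

$$\|\mathbf z_\varepsilon(s,x_s)-\mathbf z_\varepsilon(t,x)\|\le C_\beta\,\rho(y)\,(s-t)^\beta,\qquad t\le s\le T .$$

*Proof.* By scaling, it suffices to prove $\Lambda(h)\le C_\beta h^\beta$. At the final time $U=M(w)y$. Thus (8) and (H1) give

$$|\mathbf z_\varepsilon(T,x)-\mathbf z_{\varepsilon'}(T,x')|\le C\big(|y-y'|+\rho(y)|w-w'|+|\sqrt\varepsilon-\sqrt{\varepsilon'}|\big). \tag{21}$$

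Hence $\mathrm{sd}(z_{T_0})\le C\sqrt{T_0}$, and $\Lambda(T_0)\le C\sqrt{T_0}$ by (16).

Choose $\mu\le\frac12$ with $C_*\sqrt\mu\le\mu^\beta$, and put $h_j:=\mu^jT_0$. Let $h_{j+2}\le s\le r\le h_j$. Adding (12) over $[h_{j+2},s]$, $[s,r]$ and $[r,h_j]$ gives

$$\|P_r-P_s\|^2\le\eta_j:=\|P_{h_j}\|^2-\|P_{h_{j+2}}\|^2+C\sqrt{h_j}.$$

The $\eta_j$ are non-negative, and $\sum_j\eta_j\le C$ by telescoping. So (18), with $h=h_j$, fails for at most $C/\eta$ indices $j$.

Let $\lambda_j:=\Lambda(h_j)/h_j^\beta$, so that $\lambda_0\le C$. For the exceptional indices, monotonicity of $\Lambda$ gives $\lambda_{j+1}\le\mu^{-\beta}\lambda_j$. For all the others, Lemma 5 gives

$$\lambda_{j+1}\le\lambda_j+C_*\mu^{-\beta}h_j^{1/2-\beta}.$$

The last terms are summable, so $\sup_j\lambda_j\le C_\beta$. Monotonicity of $\Lambda$ extends the bound to all $h$. $\square$

We return to the original time variable and state the main result.

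**Theorem 7.** *Assume (H1) and (H2), and let $\beta\in(0,\frac12)$. As $\varepsilon\downarrow0$, the maps $\mathbf z_\varepsilon$ converge to a map $\mathbf z_0=(\mathbf u_0,\boldsymbol\sigma_0,\mathbf q_0)$, and the following hold.*

*(i) For all $\varepsilon,\varepsilon'\in[0,1]$, $R\ge1$ and $|y|,|y'|\le R$,*

$$|\mathbf z_\varepsilon(t,x)-\mathbf z_{\varepsilon'}(t',x')|\le C_\beta R\Big(|t-t'|^{1/2}+|w-w'|+\frac{|y-y'|+|\sqrt\varepsilon-\sqrt{\varepsilon'}|}{R}\Big)^\beta . \tag{22}$$

*In particular,*

$$|\mathbf u_\varepsilon(t,x)-\mathbf u_0(t,x)|\le C_\beta\,\rho(y)^{1-\beta}\,\varepsilon^{\beta/2}. \tag{23}$$

*(ii) For every initial condition and every $\varepsilon\in[0,1]$, the solution $u_\varepsilon$ of $(\mathcal{CP})_\varepsilon$ and the adjoint process $q_\varepsilon$ are obtained by evaluating $\mathbf u_\varepsilon$ and $\mathbf q_\varepsilon$ along the optimal trajectory. These versions have continuous paths, and*

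$$\|u_\varepsilon-u_0\|_{2,\infty}+\|q_\varepsilon-q_0\|_{2,\infty}\le C_\beta\,\rho(y)^{1-\beta}\,\varepsilon^{\beta/2}.$$

*(iii) The closed-loop equation, that is (2) with $u_s=\mathbf u_0(s,x_s)$, has a strong solution and pathwise uniqueness holds. Its solution is the optimal state of $(\mathcal{CP})_0$.*

*Proof.* (i) First let $\varepsilon,\varepsilon'>0$ and $t=t'$. By scaling, take $R=1$. Put $\Delta:=|x-x'|+|\sqrt\varepsilon-\sqrt{\varepsilon'}|$. Since $|\mathbf z_\varepsilon|\le C\rho$, we may assume $0<\Delta\le1$.

Compare the two solutions in mean square over $[t,t+h]$. Proposition 6 and (5) give

$$|\mathbf z_\varepsilon(t,x)-\mathbf z_{\varepsilon'}(t,x')|\le C_\beta h^\beta+C\Delta/\sqrt h,\qquad 0<h\le T-t .$$

If $\Delta\le T-t$, choose $h=\Delta$. Otherwise, Proposition 6 with $s=T$ and (21) bound the left side by $C_\beta(T-t)^\beta+C\Delta$. In both cases we obtain $C_\beta\Delta^\beta$.

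For $t<t'$, Proposition 6 and the case just proved yield

$$|\mathbf z_\varepsilon(t,x)-\mathbf z_\varepsilon(t',x)|\le C_\beta(t'-t)^\beta+C_\beta\big\|\rho_{t'}|x_{t'}-x|^\beta\big\|\le C_\beta(t'-t)^{\beta/2}.$$

This proves (22) for positive parameters. It shows that $\mathbf z_\varepsilon$ is locally uniformly Cauchy as $\varepsilon\downarrow0$, and it passes to the limit.

(ii) For $\varepsilon>0$ the representation is Lemma 1(iii). For $\varepsilon=0$ it follows from (5) and (22). Now apply (22) along the two optimal trajectories, with $R=1+\sup|y_\varepsilon|+\sup|y_0|$. Hölder's inequality and (5) give the estimate.

(iii) Existence follows from (ii). Let $y$ be any solution, adapted to a filtration for which $W$ is a Brownian motion, and let $u_s:=\mathbf u_0(s,x_s)\ge0$. By linear growth, $y$ has moments of all orders. The solution of (2)–(4) still satisfies the optimality system in this filtration. By strong convexity it is still the only optimal pair, so it suffices to prove $J_0(u)\le V_0(t,x)$. The constants below may depend on $x$ and $\beta$.

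On $[s,s+h]$, let $(\tilde y,\tilde u,\tilde p)$ be the optimal solution restarted from $(s,x_s)$, and put $\xi:=y-\tilde y$. By (22), both $u_r$ and $\tilde u_r$ are within $Ch^{\beta/2}$ of $\mathbf u_0(s,x_s)$ in $L^2(\Omega)$. Hence

$$\sup_{s\le r\le s+h}\|\xi_r\|\le Ch^{(1+\beta)/2},\qquad\|\mathbb E_s\xi_{s+h}\|\le Ch^{1+\beta/2},$$

and the two expected running costs differ by at most $Ch^{1+\beta/2}$.

By (5), $\nabla_yV_0$ is Lipschitz in $y$. Therefore

$$V_0(s+h,x_{s+h})-V_0(s+h,\tilde x_{s+h})\le\tilde p_s\cdot\xi_{s+h}+(\tilde p_{s+h}-\tilde p_s)\cdot\xi_{s+h}+C|\xi_{s+h}|^2 .$$

Since $\|\tilde p_{s+h}-\tilde p_s\|\le C\sqrt h$, the right side has expectation at most $Ch^{1+\beta/2}$. The optimality of $\tilde u$ now gives

$$\mathbb E\Big[\int_s^{s+h}\ell(r,x_r,u_r)\,\mathrm dr+V_0(s+h,x_{s+h})-V_0(s,x_s)\Big]\le Ch^{1+\beta/2}.$$

Sum over a uniform partition of $[t,T]$ and let $h\downarrow0$. $\square$

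*Remark.* By (8), $\mathbf u^j_\varepsilon\ge\varepsilon/(C\rho)$. Under (H1), the barrier feedback is thus uniformly positive on bounded sets of states. Compare the remark after Lemma 1 in [2].

*Remark.* The existence of an optimal feedback satisfying (22) with $\varepsilon=\varepsilon'=0$, and statement (iii), hold for any nonempty closed convex constraint set $\mathcal K$. The constants then also depend on $\mathrm{dist}(0,\mathcal K)$.

To see this, replace the barrier by $\varphi_k$, the mollification of $k\,\mathrm{dist}(\cdot,\mathcal K)^2$ at scale $k^{-2}$, and replace $\pi_{\vartheta\varepsilon}$ by the proximal map of $\vartheta\varphi_k$. For a fixed penalty, the proofs used only its convexity, the $C^1$ regularity of this map and a bound on its value at zero. So the Hölder estimate holds uniformly in $k$. The proximal maps converge to the projection onto $\mathcal K$, hence the solutions converge by (4). The Arzelà–Ascoli theorem then gives the feedback, and the proof of (iii) is unchanged.

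If $B_1=\dots=B_d=0$, then (5) and (8) show at once that $\mathbf u_0$ is Lipschitz in $y$ and that the error is $O(\sqrt\varepsilon)$. With control in the diffusion, the loss in Theorem 7 is unavoidable.

**Theorem 8.** *There are a problem with constant coefficients satisfying (H2), a constant $c_0>0$, and states $y^\pm_\nu\to0$ with $y_\nu^+\ne y_\nu^-$, such that for all small $\nu,\varepsilon>0$,*

$$|\mathbf u_0(0,y^+_\nu)-\mathbf u_0(0,y_\nu^-)|\ge c_0|y_\nu^+-y_\nu^-|^{1/2},\qquad \sup_{|y|\le1}|\mathbf u_\varepsilon(0,y)-\mathbf u_0(0,y)|\ge c_0\,\varepsilon^{1/4}.$$

*Proof.* Take $T=1/100$, $d=4$ and $M=0$. The state is $y=(\zeta,\nu,Y)\in\mathbb R^3\times\mathbb R\times\mathbb R$ and the control is $u=(u^0,\dots,u^7)$. The dynamics are

$$\mathrm d\zeta=\mathrm d(W^1,W^2,W^3),\qquad\mathrm d\nu=0,\qquad\mathrm dY=u^0\,\mathrm dW^4 .$$

Let $b_1,\dots,b_6$ be the vectors $\pm e_1,\pm e_2,\pm e_3$ of $\mathbb R^3$, and set

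$$2\ell:=|u|^2+\Big(\sum_{j=0}^6u^j-\nu\Big)^2+\sum_{j=1}^6(u^j-b_j\cdot\zeta)^2+(u^7+Y)^2 .$$

Let $\nu>0$, $\varepsilon>0$ and $\Pi:=\partial_Y^2V_\varepsilon\ge0$. By (8), the feedback $(u^0,\dots,u^6)$ minimizes $\ell+\frac12\Pi(u^0)^2$ plus the barrier. By monotonicity, it lies within $\sqrt{7\varepsilon}$ of the minimizer of $\ell+\frac12\Pi(u^0)^2$ over the orthant. That minimizer satisfies

$$u^0=\frac{\lambda^+}{1+\Pi},\qquad u^j=\tfrac12(\lambda+b_j\cdot\zeta)^+\quad(1\le j\le 6),\qquad\lambda:=\nu-\sum_{j=0}^6u^j .$$

If $u^0>0$, then $\lambda>0$. In that case all these $u^j$ are at most $\nu$, and $|\zeta|_\infty\le2\nu$. At $\zeta=0$ we find $u^0=\nu/(5+4\Pi)$. Consequently,

$$0\le\mathbf u^0_\varepsilon\le\nu\mathbf 1_{\{|\zeta|_\infty\le2\nu\}}+\sqrt{7\varepsilon},\qquad\Big|\mathbf u^0_\varepsilon-\frac{\nu}{5+4\Pi}\Big|\le\sqrt{7\varepsilon}\quad\text{at }\zeta=0. \tag{24}$$

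Start at time $0$ from $y_\nu^\pm:=(0,\nu,\pm40\nu^2)$. A three-dimensional Brownian motion started at the origin spends an expected total time $r^2$ in the centered ball of radius $r$. Hence (24) gives

$$\mathbb E|Y_s-Y_0|^2\le24\nu^4+14\varepsilon T . \tag{25}$$

For $a=0$, system (6) is the optimality system for minimizing the second variation of the penalized cost. Itô's formula for $\dot p\cdot\dot y$ shows that the minimum is $b\cdot Pb$. Take for $b$ the unit vector in the direction of $Y$. Since $2u^7+Y=\varepsilon/u^7$, eliminating $\dot u^7$ leaves the term $k_s\dot Y_s^2$, where

$$k_s:=\frac34+\frac{Y_s}{4\sqrt{Y_s^2+8\varepsilon}}\in\Big(\frac12,1\Big),\qquad\dot Y_s=1+\int_0^s\dot u^0\,\mathrm dW^4 .$$

The remaining terms vanish when $\dot u^0=\dots=\dot u^6=0$, and they are always at least $\|\dot u^0\|_2^2$. Also,

$$\mathbb E\int_0^Tk_s\dot Y_s^2\,\mathrm ds\ge\mathbb E\int_0^Tk_s\,\mathrm ds-2T\|\dot u^0\|_2.$$

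Therefore

$$\mathbb E\int_0^Tk_s\,\mathrm ds-T^2\le\Pi(0,y^\pm_\nu)\le\mathbb E\int_0^Tk_s\,\mathrm ds . \tag{26}$$

Fix $\nu$ and let $\varepsilon\downarrow0$. By (25), $\mathbb P(|Y_s-Y_0|\ge20\nu^2)\le0.06+o(1)$. Then (26) gives

$$\liminf_{\varepsilon\downarrow0}\Pi(0,y_\nu^+)\ge0.96\,T,\qquad\limsup_{\varepsilon\downarrow0}\Pi(0,y_\nu^-)\le0.53\,T.$$

By (24) and Theorem 7,

$$\mathbf u_0^0(0,y^+_\nu)\le\frac{\nu}{5+3.84\,T},\qquad\mathbf u_0^0(0,y_\nu^-)\ge\frac{\nu}{5+2.12\,T}.$$

Since $|y_\nu^+-y_\nu^-|=80\nu^2$, the first claim follows.

Now choose $\nu=\varepsilon^{1/4}/10$ and start from $y^+_\nu$. By (25), $\mathbb E|Y_s|\le0.83\sqrt\varepsilon$. Hence $\mathbb Ek_s\le\frac34+0.83/(4\sqrt8)\le0.83$. From (24) and (26),

$$\mathbf u^0_\varepsilon(0,y_\nu^+)-\mathbf u^0_0(0,y^+_\nu)\ge\frac{\varepsilon^{1/4}}{10}\Big(\frac1{5+3.32\,T}-\frac1{5+3.84\,T}\Big)-\sqrt{7\varepsilon},$$

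which proves the second claim. $\square$

*Remark.* The example can be written without cross terms between state and control, as in [2]. For each linear form $\phi(y,u)$ squared in $2\ell-|u|^2$, add a state $\int_0^s\phi\,\mathrm dW^1$ and charge half its square at time $T$. By the Itô isometry the cost is unchanged, and the running cost becomes $\frac12|u|^2$.
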